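# Simulating Markov substitute processes: spectral gap, phrase structure and hyperbolicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Markov chain that simulates a Markov substitute process by random local substitutions. For models given by a context-free grammar, ambiguous or not, it has a spectral gap if and only if the sentence length has an exponential moment. When the substitute sets present a group, it has a spectral gap if and only if the length has an exponential moment and the group is Gromov hyperbolic.

## 1. Introduction

A Markov substitute process [Mainguy, 2014; Catoni and Mainguy, 2016] is a random sentence in which certain expressions can replace one another, with a likelihood ratio that does not depend on their surroundings. Catoni and Mainguy proved that these processes form exponential families. Their energy function is not explicit, and they point to Monte-Carlo simulation as the way to use the model. The simplest scheme applies the allowed substitutions at random places, with Metropolis rates. It needs neither a parser nor a normalizing constant. We ask when it converges exponentially fast.

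The answer depends on the shape of the syntax. If sentences have parse trees, even in an approximate sense, the chain has a spectral gap throughout the interior of the exponential family (Theorem 3.1). A gap, in turn, forbids likely sentences to enclose large two-dimensional regions (Theorem 4.1). When the substitute sets present a group, these two results meet and characterize hyperbolic groups (Theorem 5.1).

Invariant dynamics for Markov substitute processes were introduced in [Mainguy, 2014]. A related chain on the trivial words of a group was shown to converge, without a rate, in [Elder et al., 2015]. Comparing area with length is a known way to prove slow relaxation: see [Sokal and Thomas, 1988] for lattice contours, and [Balasubramanian et al., 2024] for semigroup dynamics on strings of fixed length. On the positive side, [Chen et al., 2010] prove a Poincaré inequality for Brownian loops in hyperbolic space, with a gradient that is not local along the loop. Hyperbolicity has also been characterized by hitting probabilities of random paths [Gerasimov and Potyagailo, 2025] and by eigenvalues of individual van Kampen diagrams [Mukherjee, 2026]. We know of no earlier criterion for a spectral gap of the substitution chain, for grammars or for groups.

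## 2. Definition of the substitution dynamics

We follow the notation of [Catoni and Mainguy, 2016]. The dictionary $D$ is finite, $D^+$ is the set of non-empty strings of words, $D^*=D^+\cup\{\varepsilon\}$, and $\ell(u)$ is the length of $u$. For a context $x=(x_1,x_2)\in(D^*)^2$ we write $\alpha(x,y)=x_1yx_2$.

Let $\mathscr B$ be a finite family of finite subsets of $D^+$. A *rule* is an ordered pair $(y,y')$ of distinct strings in the same member of $\mathscr B$. Let $r$ be the number of rules and $\kappa$ the largest length of a string in a rule. A *move* is a triple $\mu=(x,y,y')$ made of a context and a rule. It leads from $\mu^-=\alpha(x,y)$ to $\mu^+=\alpha(x,y')$, and its reverse is $\bar\mu=(x,y',y)$.

Let $\rho(u,v)$ be the least number of moves leading from $u$ to $v$, and write $u\sim v$ when it is finite. The classes of $\sim$ are called *components*. We fix a component $C$ with at least two elements, call its elements *sentences*, and choose $s_0\in C$.

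Throughout, $\mathrm P$ is a $\mathscr B$-Markov substitute probability measure with support $C$. This means that there are skew-symmetric exponents $\beta(y,y')$ such that $\mathrm P(\mu^+)=e^{\beta(y,y')}\mathrm P(\mu^-)$ for every move. Any $\mathscr B$-Markov substitute measure on $D^+$ is a mixture of such measures. Put $b=\max|\beta(y,y')|$, the maximum being over rules. Composing moves, we obtain for any $u\sim v$ a number $\beta(u,v)$ such that

$$
\mathrm P(\alpha(x,v))=e^{\beta(u,v)}\,\mathrm P(\alpha(x,u))\ \text{ for all }x,\qquad |\beta(u,v)|\le b\,\rho(u,v). \tag{2.1}
$$

It is unique when $u$ occurs in some sentence. Constants denoted by $c,c',c_1,\dots$ are positive and may depend on the model, on $s_0$ and on $\mathrm P$.

**Definition 2.1.** The *substitution dynamics* $(S_t)_{t\ge0}$ is the continuous time Markov chain on $C$ that performs each available move $(x,y,y')$ at rate $\min(1,e^{\beta(y,y')})$.

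At most $r\ell(s)$ moves start from $s$, and each changes the length by at most $\kappa$, so the chain does not explode. One unit of time corresponds to one sweep through the sentence. The chain is reversible for $\mathrm P$, with Dirichlet form

$$
\mathscr E(f)=\frac12\sum_\mu q(\mu)(\nabla_\mu f)^2,\qquad q(\mu)=\min\{\mathrm P(\mu^-),\mathrm P(\mu^+)\},\qquad \nabla_\mu f=f(\mu^+)-f(\mu^-),
$$

the sum being over moves in $C$. Its *spectral gap* $\lambda$ is the largest number such that $\lambda\operatorname{Var}_{\mathrm P}(f)\le\mathscr E(f)$ for all bounded $f$.

**Definition 2.2.** The measure $\mathrm P$ is *subcritical* if $\mathrm E(e^{\eta\ell})<\infty$ for some $\eta>0$.

Multiplying $\mathrm P$ by $e^{\eta\ell}$ and normalizing preserves the Markov substitute property, and is always possible for $\eta<0$. Subcritical measures therefore exist on every component, and they include the relative interior of the parameter set of the exponential family.

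Our first lemma is a variant of the classical passage from a gap to concentration [Gromov and Milman, 1983].

**Lemma 2.1.** *Assume that $\lambda>0$ and put $\lambda_0=\lambda\mathrm P(s_0)$. For every bounded $f$ vanishing at $s_0$,*

$$
\lambda_0\,\mathrm E(f^2)\le\mathscr E(f). \tag{2.2}
$$

*Let $F:C\to\mathbb R$ and $\sigma>0$. Assume that there is a function $\chi\ge0$ on moves such that*

$$
(\nabla_\mu F)^2\le\chi(\mu)+\chi(\bar\mu)\ \text{ for all }\mu,\qquad \sum_{\mu:\,\mu^-=s}\chi(\mu)\le\sigma^2\ \text{ for all }s.
$$

*Then $\mathrm P\bigl(F-F(s_0)\ge t\bigr)\le(1+\lambda_0)^{1-t/(5\sigma)}$ for all $t\ge0$.*

*Proof.* If $f(s_0)=0$, the Cauchy–Schwarz inequality gives $(\mathrm Ef)^2\le(1-\mathrm P(s_0))\mathrm E(f^2)$, whence (2.2).

For the second part we may take $\sigma=1$ and $F(s_0)=0$, so that $|\nabla_\mu F|<2$. For an integer $j\ge0$, let $f=\min\{1,(F-5j-2)_+\}$. If $\nabla_\mu f\ne0$, both $F(\mu^-)$ and $F(\mu^+)$ lie in $[5j,5j+5)$. Since $q(\mu)=q(\bar\mu)\le\mathrm P(\mu^-)$, we get

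$$
\lambda_0\,\mathrm P(F\ge5j+5)\le\mathscr E(f)\le\mathrm P(5j\le F<5j+5).
$$

Thus $(1+\lambda_0)\mathrm P(F\ge5j+5)\le\mathrm P(F\ge5j)$, and we conclude by induction. ∎

Take $F=\sqrt\ell$ and $\chi(\mu)=\kappa^2/\ell(\mu^-)$. We find that, if $\lambda>0$, there is $a>0$ such that

$$
\mathrm P(\ell\ge n)\le e^{-2a\sqrt n}\quad\text{for all large }n. \tag{2.3}
$$

The next proposition gives the algorithmic meaning of a gap. We write $\mathbb P_s$ for the law of the dynamics started at $s$, and $\tau$ for its hitting time of $s_0$.

**Proposition 2.2.** *Assume that $\mathrm P$ is subcritical and $\lambda>0$. There are $c,c'$ with the following property. For $s\in C$ and $\epsilon\in(0,1)$, put $I=1-\log(\epsilon\mathrm P(s))$ and $t=cI$. Under $\mathbb P_s$, the law of $S_t$ is within $\epsilon$ of $\mathrm P$ in total variation. Moreover, with probability at least $1-\epsilon$, we have $\tau\le t$ and at most $c'I^2$ moves occur before time $t$.*

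*Proof.* The total variation distance is at most $e^{-\lambda t}\mathrm P(s)^{-1/2}$. By (2.2), the semigroup killed at $s_0$ has norm at most $e^{-\lambda_0t}$ on $L^2(\mathrm P)$, so $\mathbb P_s(\tau>t)\le e^{-\lambda_0t}/\mathrm P(s)$. Both bounds are below $\epsilon/3$ if $c$ is large.

In the stationary chain, jumps arriving in $\{\ell>N\}$ occur at mean rate at most $r\,\mathrm E[\ell\,\mathbf 1(\ell>N)]$. Subcriticality alone thus gives, for some $\eta>0$ and all $t$ and $N$,

$$
\mathbb P_s\Bigl(\max_{t'\le t}\ell(S_{t'})>N\Bigr)\le\frac{c_1(1+t)e^{-\eta N}}{\mathrm P(s)}. \tag{2.4}
$$

This is below $\epsilon/3$ when $N$ is a large multiple of $I$. While the length is at most $N$, the number of moves is dominated by a Poisson variable of mean $rNt$. Such a variable exceeds $c'I^2$ with probability at most $\epsilon/3$ if $c'$ is large. ∎

Started at $s_0$, the dynamics therefore simulates $\mathrm P$ in $O(\log^2(1/\epsilon))$ moves. Started at $s$, it computes the energy of $s$. Indeed, for every Markov substitute measure $\mathrm P'$ with support $C$, the number $\log(\mathrm P'(s_0)/\mathrm P'(s))$ is the sum of the exponents, under $\mathrm P'$, of the rules used up to time $\tau$.

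## 3. Phrase structures and the spectral gap

**Definition 3.1.** Let $\varphi\ge1$ be a non-decreasing function on the positive integers. A *phrase structure of width $\varphi$* on $C$ consists of a set $\mathscr K$ of *constituents*, with $C\subset\mathscr K\subset D^+$, and of an *abbreviation* $u^\circ\sim u$ for each $u\in\mathscr K$. We require that, for each $u\in\mathscr K$ of length $m$:

- (a) if $u\in C$, then $u^\circ=s_0$;
- (b) there is a context $x_u$ with $\rho(\alpha(x_u,u^\circ),s_0)\le\varphi(m)$;
- (c) if $m=1$, then $\rho(u,u^\circ)\le\varphi(1)$; if $m\ge2$, then $u=u_1u_2$ with $u_1,u_2\in\mathscr K$ and $\rho(u_1^\circ u_2^\circ,u^\circ)\le\varphi(m)$.

Abbreviations play the part of non-terminal symbols. Context-free grammars will give bounded width, and hyperbolic groups logarithmic width. The definition does not involve $\mathrm P$.

**Theorem 3.1.** *Assume that $C$ has a phrase structure of width $\varphi$.*

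1. *If $\varphi(m)=o(m)$ and $\mathrm P$ is subcritical, then $\lambda>0$.*
2. *If $\varphi(m)=o(\sqrt m)$ and $\lambda>0$, then $\mathrm P$ is subcritical.*

The first part uses canonical paths [Diaconis and Stroock, 1991]. As in [Berger et al., 2005], we traverse a tree so that only logarithmically many pieces are pending at any time. Such a traversal by itself gives a bound that deteriorates with the size of the tree. We avoid this loss by always abbreviating the longer part of a constituent first. The loss is then governed by the amount of text already erased, and is paid for by the exponentially small weight of that text.

We begin by bounding this weight. Put

$$
L(m)=\ell(s_0)+\kappa\varphi(m),\qquad \omega(u)=e^{\beta(u^\circ,u)},\qquad Z_m=\sum_{u\in\mathscr K,\ \ell(u)=m}\omega(u).
$$

By (b), the string $\alpha(x_u,u^\circ)$ has length at most $L(\ell(u))$, and hence so has $u^\circ$.

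**Lemma 3.2.** *For every $m\ge1$,*

$$
Z_m\le\frac{L(m)\,e^{b\varphi(m)}}{\mathrm P(s_0)}\ \mathrm P\bigl(m\le\ell\le m+L(m)\bigr).
$$

*Proof.* By (2.1) and (b),

$$
\omega(u)=\frac{\mathrm P(\alpha(x_u,u))}{\mathrm P(\alpha(x_u,u^\circ))}\le\frac{e^{b\varphi(m)}}{\mathrm P(s_0)}\,\mathrm P(\alpha(x_u,u)).
$$

The sentence $\alpha(x_u,u)$ has length between $m$ and $m+L(m)$. It determines $u$ once we know the length of the left part of $x_u$, which takes at most $L(m)$ values. ∎

Fix a decomposition (c) of each constituent of length at least two. Call the longer of $u_1,u_2$ the *heavy child* of $u$, choosing $u_1$ in case of a tie, and call the other one the *light child*. Every sentence now has a binary tree, whose nodes are occurrences of constituents. Its *spine* is the branch that starts at the root and follows heavy children.

*Proof of Theorem 3.1, first part.* By Lemma 3.2, there are $M\ge1$ and $\eta>0$ such that

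$$
\sum_{m\ge t}Z_m\le Me^{-\eta t},\qquad t\ge0. \tag{3.1}
$$

Define recursively a path $\pi(u)$ from $u$ to $u^\circ$. It abbreviates first the heavy child and then the light child, along their own paths. It ends with at most $\varphi(\ell(u))$ moves given by (c), which we call the *final moves* of $u$. When $\ell(u)=1$ there are only final moves. The tree of $u$ has fewer than $2\ell(u)$ nodes, so $\pi(u)$ has at most $2\ell(u)\varphi(\ell(u))$ steps.

For $s\in C$, the path $\pi(s)$ ends at $s_0$. Each of its steps is a final move of some node $u$. Let $v$ be the lowest node of the spine that contains $u$, possibly $u$ itself, and call $\ell(v)$ the *level* of the step. The nodes of the spine have distinct lengths, so at most $2n\varphi(n)$ steps have level $n$.

Let $A(\mu,n)$ be the set of sentences whose path uses the move $\mu$ at level $n$. We claim that

$$
\mathrm P(A(\mu,n))\le\epsilon_n\,\mathrm P(\mu^-),\qquad\epsilon_n=\exp\bigl(-\eta n/2+o(n)\bigr), \tag{3.2}
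$$

where $\epsilon_n$ does not depend on $\mu$.

Take $s\in A(\mu,n)$ and the nodes $u$ and $v$ of such a step. Descend from $v$ to $u$, and record the heavy sibling each time a light child is entered. Let $z_1,\dots,z_{k-1}$ be the recorded nodes, and put $z_k=u$. These are disjoint factors of $v$. A light child has at most half the length of its parent, so

$$
k\le k_n:=1+\lfloor\log_2n\rfloor.
$$

Moreover $\ell(z_1)\ge n/2$. Indeed, either $z_1=u=v$, or the descent leaves the spine at once and $z_1$ is the heavy child of $v$.

By the order in which the path proceeds, $\mu^-$ is obtained from $s$ by replacing each $z_j$ with a string $\tilde z_j$ and changing nothing else. Here $\tilde z_j=z_j^\circ$ for $j<k$, and $\rho(\tilde z_k,z_k^\circ)\le\varphi(n)$. Therefore (2.1) gives

$$
\mathrm P(s)\le\mathrm P(\mu^-)\,e^{b\varphi(n)}\prod_{j=1}^k\omega(z_j). \tag{3.3}
$$

The factor of $\mu^-$ that comes from $v$ has length at most $N_n=n+k_nL(n)+\kappa\varphi(n)$. It contains all the $\tilde z_j$ and the position of the move $\mu$. Given $\mu$ and $k$, there are thus at most $(2N_n+1)^{2k}$ possible lists of end points of the $\tilde z_j$ in $\mu^-$. Such a list and the strings $z_1,\dots,z_k$ determine $s$.

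Sum (3.3) over these data, using (3.1) with $t=n/2$ for $z_1$ and with $t=0$ for the other factors. We obtain the inequality in (3.2) with

$$
\epsilon_n=k_n\bigl[M(2N_n+1)^2\bigr]^{k_n}\,e^{b\varphi(n)-\eta n/2}.
$$

The factor in front of the exponential is $\exp(O(\log^2n))$, so the claim holds.

Now let $f$ be bounded, and let $\Delta_n(s)$ be the sum of its increments over the steps of level $n$ of $\pi(s)$. Since $\sum n^{-2}\le2$, the Cauchy–Schwarz inequality gives

$$
(f(s)-f(s_0))^2\le2\sum_nn^2\Delta_n(s)^2\le8\sum_nn^4\varphi(n)^2\sum_\mu\mathbf 1\bigl(s\in A(\mu,n)\bigr)(\nabla_\mu f)^2.
$$

Integrate with respect to $\mathrm P$, and use (3.2) and $\mathrm P(\mu^-)\le e^bq(\mu)$. This yields

$$
\operatorname{Var}_{\mathrm P}(f)\le16\,e^b\Bigl(\sum_nn^4\varphi(n)^2\epsilon_n\Bigr)\mathscr E(f).
$$

The series converges, so $\lambda>0$. ∎

*Proof of Theorem 3.1, second part.* Put $p(n)=\mathrm P(\ell=n)$. In a sentence $s$ of length $n\ge3$, the first node $u$ of the spine whose length $m$ is at most $2n/3$ satisfies $m\ge n/3$. Write $s=\alpha(x,u)$ and $s'=\alpha(x,u^\circ)$. Then $\mathrm P(s)=\omega(u)\mathrm P(s')$, and $s$ is determined by $u$, $s'$ and $\ell(x_1)$. Hence

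$$
p(n)\le n\sum_{n/3\le m\le2n/3}Z_m\,\mathrm P\bigl(n-m\le\ell\le n-m+L(n)\bigr).
$$

Let $a$ be as in (2.3). By Lemma 3.2 and the assumption on $\varphi$, there is $n_0$ such that, for $n\ge n_0$,

$$
p(n)\le e^{a\sqrt n/10}\max\bigl\{p(n_1)p(n_2):\ n/3\le n_1,n_2<n,\ n_1+n_2\ge n\bigr\}. \tag{3.4}
$$

Enlarge $n_0$ so that (2.3) holds for $n\ge n_0/3$, and put $\eta=a/\sqrt{n_0}$. We claim that

$$
p(n)\le\exp(-\eta n-a\sqrt n),\qquad n\ge n_0/3.
$$

For $n\le n_0$ this follows from (2.3). For larger $n$ it follows by induction from (3.4), because $\sqrt{n_1}+\sqrt{n_2}\ge2\sqrt{n/3}\ge1.1\sqrt n$. Thus $\mathrm P$ is subcritical. ∎

Remark that a width $o(m)$ also implies $\rho(s,s_0)\le c\,\ell(s)$. To see this, choose $m_0$ such that $L(m)<m$ for $m\ge m_0$. Every long sentence has a constituent of length between $m_0$ and $2m_0$ on its spine, and abbreviating it shortens the sentence in a bounded number of moves. Consequently $-\log\mathrm P(s)=O(\ell(s))$. By Proposition 2.2, a subcritical dynamics then reaches $s_0$ from $s$ in time $O(\ell(s))$, without being told the phrase structure.

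## 4. A two-dimensional obstruction

We now give a necessary condition for a gap, valid in every Markov substitute model.

**Definition 4.1.** A *chart* is a map $\Phi:D^*\to\mathbb R^2$ that is constant on each component and satisfies $\|\Phi(uw)-\Phi(u)\|\le1$ for $u\in D^*$ and $w\in D$.

For a sentence $s$, let $\Gamma_s$ be the polygonal line whose vertices are the images of the successive prefixes of $s$, starting with $\varepsilon$. Following $\Gamma_s$, and then $\Gamma_{s_0}$ backwards, gives a closed curve. Let $W_s(z)$ be its winding number around a point $z$ that it avoids. We say that $s$ *surrounds* a solid square $Q$ if this curve avoids $Q$ and $W_s\ne0$ on $Q$.

**Theorem 4.1.** *If $\lambda>0$, there are $c$ and $R_0$ such that, for every chart and every square $Q$ of side $R\ge R_0$,*

$$
\mathrm P(\{s:\ s\text{ surrounds }Q\})\le\exp\bigl(-cR\sqrt{\log R}\bigr).
$$

No moment assumption is made. The factor $\sqrt{\log R}$ is what we will need, and it comes from testing all scales at once.

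*Proof.* We may assume that $\Gamma_{s_0}$ avoids $Q$ and that $R\ge6\kappa$. Let $Q'$ be the concentric square of side $R/3$, and put $J=\lfloor\log_2(R/6)\rfloor$. For $0\le j\le J$, choose a square grid $\Lambda_j\subset Q'$ of mesh $2^j$ with $4^{J-j}$ points.

For $z\in Q'$, let $d_s(z)$ be the distance from $z$ to the set of vertices of $\Gamma_s$. Put $h_s(z)=d_s(z)-\kappa$ if $d_s(z)>\kappa$ and $W_s(z)=0$, and $h_s(z)=0$ otherwise. Define

$$
F(s)=-\sum_{j=0}^J2^j\sum_{z\in\Lambda_j}\min\{h_s(z),2^j\}.
$$

On $Q'$ we have $h_{s_0}\ge R/3-\kappa\ge2^J$, whereas $h_s=0$ if $s$ surrounds $Q$. For such an $s$,

$$
F(s)-F(s_0)=(J+1)4^J. \tag{4.1}
$$

Consider a move $\mu=(x,y,y')$ from $s$ to $s'$. Call a vertex of $\Gamma_s$ *inner* for $\mu$ if its index lies strictly between $\ell(x_1)$ and $\ell(x_1y)$. All other vertices are also vertices of $\Gamma_{s'}$. The two lines differ only in the closed disc of radius $\kappa$ around their common vertex $\Phi(x_1)$, and $|d_s-d_{s'}|\le\kappa$.

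If $z$ lies in this disc or on the common part of the lines, then $h_s(z)=h_{s'}(z)=0$. Otherwise $W_s(z)=W_{s'}(z)$. It follows that the term $\min\{h(z),2^j\}$ changes by at most $\kappa$ under $\mu$. It can change only if $d_s(z)\ne d_{s'}(z)$ and the smaller of these two distances is less than $2^j+\kappa$.

Say that the pair $(j,z)$, with $z\in\Lambda_j$, is *charged* to $\mu$ if $d_s(z)<2^j+\kappa$ and the first vertex of $\Gamma_s$ at distance $d_s(z)$ from $z$ is inner for $\mu$. When $d_s(z)<d_{s'}(z)$, every vertex of $\Gamma_s$ nearest to $z$ is inner. Each term that changes is therefore charged to $\mu$ or to $\bar\mu$.

Let $n_j(\mu)$ be the number of pairs of scale $j$ charged to $\mu$, and put $H(\mu)=\sum_j2^jn_j(\mu)$. We have shown that

$$
(\nabla_\mu F)^2\le\chi(\mu)+\chi(\bar\mu),\qquad\text{where }\chi=2\kappa^2H^2.
$$

A charged point of $\Lambda_j$ lies within $2^j+2\kappa$ of $\Phi(x_1)$, so $n_j(\mu)\le c_1=(4\kappa+3)^2$. If $j^*$ is the largest scale with $n_j(\mu)>0$, then $H(\mu)\le2c_12^{j^*}$. Hence

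$$
H(\mu)^2\le4c_1^2\sum_j4^jn_j(\mu).
$$

A given vertex is inner for at most $r\kappa$ moves starting from $s$, so each pair $(j,z)$ is charged to at most $r\kappa$ of them. Consequently

$$
\sum_{\mu:\,\mu^-=s}\chi(\mu)\le8r\kappa^3c_1^2\sum_{j=0}^J4^j|\Lambda_j|=8r\kappa^3c_1^2\,(J+1)4^J=:\sigma^2.
$$

The ratio of (4.1) to $\sigma$ is a constant multiple of $2^J\sqrt{J+1}$, and $2^J>R/12$. Lemma 2.1 ends the proof. ∎

## 5. Markov substitute processes on groups

Concatenation makes $G=D^+/\!\sim$ a semigroup. In this section we assume that it is a group.

Every finitely presented group arises in this way. Take a dictionary made of the generators, their inverses and a neutral word $e$. As substitute sets, take $\{w,ew,we\}$ for each $w\in D$, $\{e,ww^{-1},w^{-1}w\}$ for each generator $w$, and $\{e,u\}$ for each relator $u$.

Let $\mathscr X$ be the undirected Cayley graph of $G$ for the generators $D$, with edges of length one and path metric $d$. The group is *hyperbolic* if there is $\delta$ such that each side of any geodesic triangle of $\mathscr X$ lies within distance $\delta$ of the union of the other two.

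**Theorem 5.1.** *Assume that $G$ is a group. For any component $C$ and any Markov substitute measure $\mathrm P$ with support $C$, the following are equivalent.*

1. *The substitution dynamics has a spectral gap.*
2. *The group $G$ is hyperbolic and $\mathrm P$ is subcritical.*
3. *The component $C$ has a phrase structure of width $O(\log m)$ and $\mathrm P$ is subcritical.*

The proof is divided into four lemmas. Let $\Sigma=D\sqcup D^{-1}$ be the dictionary enlarged with formal inverses, and let $[w]\in G$ be the value of $w\in\Sigma^*$. Fix a morphism $\theta:\Sigma^*\to D^*$ that is the identity on $D$ and preserves values. It exists because every element of $G$ is represented in $D^+$.

**Lemma 5.2.** *Given finitely many pairs $(p,p')$ in $\Sigma^*$ with $[p]=[p']$, there is $c$ with the following property. If $w'$ is obtained from $w$ by $k$ replacements of a factor $p$ by its partner $p'$, then for every $v\in D^+$,*

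$$
\rho\bigl(\theta(w)v,\theta(w')v\bigr)\le ck,\qquad\rho\bigl(v\theta(w),v\theta(w')\bigr)\le ck.
$$

*Moreover, there is $c'$ such that $\mathrm P(s)\ge e^{-c'\ell(s)}$ for all $s\in C$.*

*Proof.* In $\theta(w)v$, the factor $\theta(p)$ is followed by some word $y\in D$. The strings $\theta(p)y$ and $\theta(p')y$ are non-empty and have the same value, so they are equivalent. There are finitely many such pairs, which proves the first bound. The second is symmetric.

Applying this to free cancellations, we obtain

$$
\rho\bigl(\theta(ww^{-1})v,v\bigr)\le c\,\ell(w),\qquad\rho\bigl(v\theta(w^{-1}w),v\bigr)\le c\,\ell(w). \tag{5.1}
$$

For $s\in C$, both $s_0\theta(s^{-1})s$ and $s_0\theta(s^{-1})s_0$ belong to $C$. By (2.1) and (5.1),

$$
\frac{\mathrm P(s)}{\mathrm P(s_0)}=\frac{\mathrm P(s_0\theta(s^{-1})s)}{\mathrm P(s_0\theta(s^{-1})s_0)}\ge\mathrm P(s_0\theta(s^{-1})s)\ge\mathrm P(s_0)\,e^{-bc\,\ell(s)}.\qquad∎
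$$

When $G$ is hyperbolic, the following facts hold for every large enough $\delta\ge1$ [Bridson and Haefliger, 1999, III.H.1.22, III.H.1.6 and III.Γ.2.6].

- (H1) For any base point $o$, the products $(g|g')=\frac12[d(o,g)+d(o,g')-d(g,g')]$ satisfy $(g|g'')\ge\min\{(g|g'),(g'|g'')\}-\delta$.
- (H2) If a path of $m\ge1$ edges joins the ends of a geodesic, each point of the geodesic is within $\delta\log_2m+2$ of a vertex of the path.
- (H3) There are finitely many pairs $(p,p')$ in $\Sigma^*$, with $[p]=[p']$ and $\ell(p')<\ell(p)$, such that every non-empty $w$ with $[w]=1$ has one of the $p$ as a factor.

Put $K=40\delta$ and $\psi(m)=K(6+\log_2m)$. The bound in (H2) is then at most $\psi(m)/40$.

It is known that cycles in hyperbolic groups can be triangulated with short diagonals; see [Gilman, 1993]. We need each diagonal to be short compared with the arc that it cuts off, however small that arc is.

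**Lemma 5.3.** *Assume that $G$ is hyperbolic. Let $g_0,\dots,g_m$ be the vertices of a path in $\mathscr X$, with $m\ge2$ and $d(g_0,g_m)\le\psi(m)$. There is $0<i<m$ such that*

$$
d(g_0,g_i)\le\psi(i),\qquad d(g_i,g_m)\le\psi(m-i).
$$

*Proof.* Put $\Delta=d(g_0,g_m)$. If $\Delta+1\le\psi(m-1)$, take $i=1$. Otherwise

$$
\Delta\ge\psi(m)-K-1\ge\max\{5K,\psi(m)/2\}.
$$

By (H2), some $g_{j_0}$ lies within $\Delta/20$ of the midpoint of a geodesic from $g_0$ to $g_m$. The statement is invariant under reversal of the path, so we may assume that $j_0\le m/2$.

Take $g_0$ as base point and put $t_i=d(g_0,g_i)$. Call an index $i$ *advancing* if $t_i\ge2K$ and $(g_i|g_m)\ge\frac34t_i$.

Suppose that $i$ is advancing, that $t_i\ge5K$, and that $g_j$ is within $t_i/20$ of the midpoint of a geodesic from $g_0$ to $g_i$. We claim that $j$ is advancing. Indeed $t_j$ and $d(g_j,g_i)$ both lie in $[0.45\,t_i,0.55\,t_i]$, so $t_j\ge2K$ and $(g_j|g_i)\ge0.45\,t_i$. Since $\delta\le t_i/200$, (H1) gives

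$$
(g_j|g_m)\ge0.45\,t_i-\delta\ge0.445\,t_i\ge\tfrac34t_j.
$$

The index $m$ is advancing, hence so is $j_0$. The least advancing index $i$ therefore satisfies $0<i\le m/2$. If we had $t_i>\psi(i)$, then (H2) applied to $g_0,\dots,g_i$, together with the claim, would give a smaller advancing index. So $t_i\le\psi(i)$. Finally,

$$
d(g_i,g_m)=\Delta+t_i-2(g_i|g_m)\le\Delta-t_i/2\le\psi(m)-K\le\psi(m-i).\qquad∎
$$

**Lemma 5.4.** *If $G$ is hyperbolic, then $C$ has a phrase structure of width $O(\log m)$.*

*Proof.* Let $u\sim v$. By (H3) and Lemma 5.2, the string $u\theta(v^{-1})v$ is within $c(\ell(u)+\ell(v))$ moves of $v$. By (5.1), it is within $c\,\ell(v)$ moves of $u$. Thus

$$
\rho(u,v)\le c'(\ell(u)+\ell(v)). \tag{5.2}
$$

Enlarge $\delta$ so that $d(1,[s_0])\le\psi(1)$, and put

$$
\mathscr K=\{u\in D^+:\ d(1,[u])\le\psi(\ell(u))\}.
$$

This set contains $C$. Let $u^\circ$ be $s_0$ if $u\in C$, and a shortest element of the component of $u$ otherwise. Then $\ell(u^\circ)\le c_1\psi(\ell(u))$ for $u\in\mathscr K$.

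Take for $\varphi$ a large multiple of $\psi$. Condition (b) holds with $x_u=(\varepsilon,\theta((u^\circ)^{-1})s_0)$, by (5.1). Lemma 5.3, applied to the values of the prefixes of $u$, splits every constituent $u$ of length at least two into two constituents. Condition (c) then follows from (5.2). ∎

In the next lemma, the detour around a ball is that of [Gerasimov and Potyagailo, 2025, Theorem 1]. Projecting it to the plane by two distance functions is a classical device, also used in [Mukherjee, 2026, Proposition 2.1].

**Lemma 5.5.** *If $G$ is not hyperbolic, there is $c$ such that, for arbitrarily large $R$, some sentence of length at most $cR$ surrounds a square of side $R$ in some chart.*

*Proof.* By [Papasoglu, 1995], a Cayley graph is hyperbolic if any two geodesics with the same ends, which need not be vertices, stay within a uniformly bounded distance of each other. We can therefore find two geodesics with the same ends such that the largest distance $T$ from a point of the first to the second is arbitrarily large. Parametrize the first by arc length as $\gamma$, with this maximum attained at $\gamma(0)$. Its interval of definition contains $[-T,T]$.

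From $\gamma(T)$, follow $\gamma$ up to $\gamma(2T)$, or up to its end if that comes first. Then go to the second geodesic by a shortest path. Do the same from $\gamma(-T)$ in the other direction, and join the two points reached along the second geodesic. They are at distance at most $6T$. We obtain a path from $\gamma(T)$ to $\gamma(-T)$, of length at most $10T$, that avoids the open ball of radius $T$ around $\gamma(0)$.

Together with $\gamma|_{[-T,T]}$, this detour forms a closed curve $\zeta$. After a translation, we may assume that $\zeta$ passes through the vertex $1$. Define

$$
\Psi(g)=\bigl(d(g,\gamma(-T))-T,\ d(g,\gamma([-T,T]))\bigr),\qquad g\in\mathscr X.
$$

Both coordinates are 1-Lipschitz, so $\Phi(u)=\Psi([u])/2$ is a chart.

We have $\Psi(\gamma(t))=(t,0)$ for $|t|\le T$. If $\Psi(g)=(\xi_1,\xi_2)$ and $\gamma(t)$ is a point of $\gamma([-T,T])$ nearest to $g$, then $|t-\xi_1|\le\xi_2$. Hence $d(g,\gamma(0))\le|\xi_1|+2\xi_2$. The image of the detour thus goes from $(T,0)$ to $(-T,0)$ within the region

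$$
\{\xi_2\ge0,\ |\xi_1|+2\xi_2\ge T\}.
$$

It follows that $\Psi\circ\zeta$ winds once around the square $[-T/8,T/8]\times[T/8,3T/8]$, and stays at distance at least $T/18$ from it.

Read the labels of the edges that $\zeta$ crosses from end to end, starting at $1$. This gives $w\in\Sigma^*$ with $[w]=1$ and $\ell(w)\le12T$. The sentence $s=\theta(w)s_0$ has length $O(T)$. After reparametrization, its closed curve in the chart $\Phi$ stays within a distance of $\frac12\Psi\circ\zeta$ that is bounded independently of $T$. For large $T$, the straight line homotopy between the two curves avoids the square above, scaled by $1/2$. So $s$ surrounds a square of side $R=T/8$. ∎

*Proof of Theorem 5.1.* Lemma 5.4 shows that 2 implies 3. The first part of Theorem 3.1 shows that 3 implies 1.

Assume 1. If $G$ were not hyperbolic, the sentences of Lemma 5.5 would have probability at least $e^{-cR}$, by Lemma 5.2. This contradicts Theorem 4.1. So $G$ is hyperbolic. Lemma 5.4 and the second part of Theorem 3.1 then show that $\mathrm P$ is subcritical. ∎

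For a subcritical measure on a hyperbolic group, the dynamics reaches $s_0$ from any sentence $s$ in time $O(\ell(s))$. In all other groups the worst case is at least quadratic.

**Proposition 5.6.** *Assume that $G$ is not hyperbolic and that $\mathrm P$ is subcritical. There are $c>0$ and a sequence of sentences $s$, with lengths tending to infinity, along which $\mathbb P_s(\tau\le c\,\ell(s)^2)\to0$.*

*Proof.* Take $s$ and $R$ from Lemma 5.5. Choose a translate of $\mathbb Z^2$ that avoids the countably many lines $\Gamma_{s'}$, $s'\in C$. A move changes the winding number at no more than $(2\kappa+1)^2$ of its points. Hence $\rho(s,s_0)\ge c_1R^2$, and in particular $\ell(s)\to\infty$. Also $\mathrm P(s)\ge e^{-c_2R}$.

Let $t=\epsilon R^2$ with $\epsilon\le1$. By (2.4), there is $c_3$, independent of $\epsilon$, such that the length stays at most $N=c_3R$ up to time $t$, with probability tending to one. The dynamics restricted to $\{\ell\le N\}$ is a reversible discrete time chain run at the times of a Poisson process of rate $rN$. With probability tending to one, it makes at most $k=2rc_3\epsilon R^3$ steps before time $t$.

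By the Carne–Varopoulos inequality [Carne, 1985], the probability that this discrete chain is at $s_0$ after $j$ steps is at most

$$
2\sqrt{\mathrm P(s_0)/\mathrm P(s)}\,\exp\bigl(-\rho(s,s_0)^2/(2j)\bigr).
$$

The sum over $1\le j\le k$ is at most $2k\exp\bigl(c_2R/2-c_1^2R/(4rc_3\epsilon)\bigr)$, which tends to zero if $\epsilon$ is small. Since $\ell(s)=O(R)$, the result follows. ∎

## 6. Examples

### 6.1 Links with context-free grammars

Consider a context-free grammar in Chomsky normal form, without useless symbols, that generates $C$. Say that it is *compatible* with $\mathscr B$ if all the strings derived from any given non-terminal lie in one component. This is the counterpart for $\sim$ of the congruential grammars of [Clark, 2010]. Ambiguity is allowed.

**Proposition 6.1.** *If $C$ is generated by a compatible grammar, then $\lambda>0$ if and only if $\mathrm P$ is subcritical.*

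*Proof.* Let $\mathscr K$ be the set of strings derived from non-terminals. It meets finitely many components. Choose one representative in each of them, taking $s_0$ in $C$, and use these as abbreviations. Each representative occurs in a sentence, because no symbol is useless. Split each constituent according to the first production of one of its derivations. Conditions (b) and (c) now involve finitely many distances, all finite. The width is bounded, and Theorem 3.1 applies. ∎

This covers every distribution whose support has such a grammar in which each non-terminal generates a Markov substitute set. Indeed, choose a string $y_A$ derived from each non-terminal $A$. Let $\mathscr B$ consist of the sets $\{y_A,y_By_{B'}\}$ for the productions $A\to BB'$, and $\{y_A,w\}$ for the productions $A\to w$. These are Markov substitute sets. By induction, every string derived from $A$ is equivalent to $y_A$, so the support is one component and the grammar is compatible.

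The three recursive examples of [Catoni and Mainguy, 2016, Section 4.1] also have compatible grammars, since they are products of the languages $\mathtt{ab}^*$ and $\mathtt b^*\mathtt c$.

A context-free support is not enough by itself. Take $\mathscr B=\{\{\mathtt{ab},\mathtt{ba}\},\{\mathtt{cb},\mathtt{cab}\}\}$, the regular component $C=\{\mathtt{ca}^i\mathtt{ba}^j:\ i,j\ge0\}$, and the subcritical measure proportional to $2^{-i-j}$. Let $f=(i-1)_+\mathbf 1(i+j=n)$. Moves that change the length have $i\le1$ at both ends. So $\mathscr E(f)$ is of order $n2^{-n}$, while $\mathrm E(f^2)$ is of order $n^32^{-n}$. By (2.2), $\lambda=0$.

### 6.2 Some languages that are not context-free

Let $G$ be the fundamental group of a closed orientable surface of genus two. It is hyperbolic and not virtually free, so the component of the identity is not context-free [Muller and Schupp, 1983]. By Theorem 5.1, every subcritical measure on it nevertheless has a spectral gap.

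Free word order behaves differently. On $D=\{\mathtt a,\mathtt b,\mathtt c\}$, take the substitute sets $\{ww',w'w\}$ and $\{w,w\,\mathtt{abc}\}$, for $w,w'\in D$. The component of $\mathtt{abc}$ is the language MIX of non-empty strings in which the three words are equally frequent. Here $G=\mathbb Z^2$, so no choice of exponents gives a gap.

Finally, let $\mathrm P$ be proportional to $(2|D|)^{-\ell}$ on the component of the identity of an arbitrary finitely presented group. This measure is subcritical, so $\lambda>0$ exactly when the group is hyperbolic. The trivial group is hyperbolic, and no hyperbolic group contains $\mathbb Z^2$. Hyperbolicity is therefore undecidable, by the Adian–Rabin theorem [Rabin, 1958]. Thus no algorithm can decide from the substitute sets whether the dynamics has a spectral gap.

## 7. Conclusion

Random local substitution simulates a Markov substitute process, and computes its energy, at every subcritical parameter as soon as the language has a phrase structure of sublinear width. For models that present a group, such a structure is also necessary for a spectral gap, and it exists exactly in the hyperbolic case.

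For general semigroups, Theorems 3.1 and 4.1 give a sufficient condition and a necessary one, but not a full characterization. Our constants also depend on the model. Good bounds in terms of the size of a grammar would be the next step toward using the dynamics for model selection.
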